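# Swap Regret with Stochastic Inputs and Adversarial Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

When inputs are i.i.d., a hypothesis space of VC-dimension $d$ can be learned online with regret $\widetilde O(\sqrt{nd})$, whether the labels are stochastic or adversarial. We ask whether the same holds for swap regret, the criterion that leads to correlated equilibria. The answer depends on a detail of the protocol which is irrelevant for ordinary regret. If the learner selects its hypothesis before seeing the input, the worst-case minimax swap regret is $n^{(d+1)/(d+2)}$ up to logarithmic factors, for every fixed $d$. We also find the exponent of individual spaces. It is $(k+1)/(k+2)$ for linear classifiers in $\mathbb R^k$ and for every nondegenerate polynomial family with $k$ parameters, and it is at least $2/3$ for every infinite space. If instead the learner sees the input first, every space of VC-dimension $d$ admits swap regret $O(\sqrt{nd}\log n)$.

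*Key words:* online learning, swap regret, correlated equilibria, VC-dimension

## 1. Introduction

**Motivation and relevance.** Lazaric & Munos (2012) introduced online learning with i.i.d. inputs and adversarial labels, and showed that such labels are essentially no harder than stochastic ones. They deduced convergence to Nash equilibria in zero-sum games whose payoffs depend on a random event. In general-sum games, convergence to correlated equilibria requires a stronger guarantee.

Consider a company that deploys, each day, a rule deciding which customers receive an offer. Small regret means that no fixed rule would have done much better overall. It may still happen that, on the days when a particular rule was deployed, another rule was consistently better. Swap regret measures all such missed improvements. We ask whether adversarial labels remain harmless under this criterion.

**Definition of the general problem.** A learner uses a space $\mathcal H$ of hypotheses $h:\mathcal X\to\{0,1\}$ in the protocol of Figure 1. The input distribution $P$ is unknown.

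> **for** $t=1,\dots,n$ **do**
> 1. The adversary, knowing the past, secretly chooses $\ell_t:\mathcal X\times\{0,1\}\to[0,1]$.
> 2. A *committed* learner chooses $h_t\in\mathcal H$ now.
> 3. A fresh input $x_t\sim P$ is revealed.
> 4. An *informed* learner chooses $h_t\in\mathcal H$ now.
> 5. The learner observes $\ell_t(x_t,\cdot)$ and pays $\ell_t(x_t,h_t(x_t))$.
>
> *Figure 1: The protocol, with the two possible orders of moves.*

Writing $\ell_t(h)=\ell_t(x_t,h(x_t))$, the swap regret is

$$S_n=\sup_{\phi:\mathcal H\to\mathcal H}\ \sum_{t=1}^n\big(\ell_t(h_t)-\ell_t(\phi(h_t))\big).\tag{1}$$

Constant maps $\phi$ give the ordinary regret. Both orders of moves appear in Lazaric & Munos (2012): their classifier is informed and their players are committed. A single algorithm serves for both.

**Results so far.**

*Finite spaces.* With $N$ actions, swap regret $O(\sqrt{nN\log N})$ is achievable (Blum & Mansour, 2007). This is essentially optimal when the losses of the actions are unrestricted (Ito, 2020; Dagan et al., 2024; Peng & Rubinstein, 2024).

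*Euclidean spaces.* For Lipschitz losses on a convex body in $\mathbb R^k$, Fishelson et al. (2025) obtain $\widetilde O(n^{(k+1)/(k+2)})$ by discretization. Additional structure can improve this rate: for convex losses on an interval, Hu et al. (2026) replace $n^{2/3}$ by $\widetilde O(\sqrt n)$.

*General spaces.* Dagan et al. (2024) and Peng & Rubinstein (2024) reduce swap regret to ordinary regret, with rates of about $n/\log n$. Daskalakis et al. (2024) prove lower bounds for structured strategy sets whose dimension grows with the horizon. These results do not determine the rate for a fixed space of finite VC-dimension.

**Contributions.** We prove *(i)* matching upper and lower bounds, up to logarithmic factors, for committed learners, both in the worst case over spaces of VC-dimension $d$ and for the usual geometric spaces; *(ii)* a gap between the rate $\sqrt n$ of finite spaces and the rate $\widetilde\Omega(n^{2/3})$ of all infinite ones; and *(iii)* a nearly optimal bound $O(\sqrt{nd}\log n)$ for informed learners.

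**Outline.** Section 2 fixes the notation, Section 3 gives the algorithms, and Section 4 proves the lower bounds. Section 5 treats games, Section 6 discusses earlier work, and Section 7 concludes.

## 2. The Problem

**Notation.** Throughout, $\mathcal H$ has VC-dimension $1\le d<\infty$ and satisfies the usual measurability conditions. The growth function $\Pi(m)$ is the largest number of labelings that $\mathcal H$ induces on $m$ inputs, so $\Pi(m)\le(m+1)^d$ (Sauer, 1972).

A *grid* on a sample is a set $G\subseteq\mathcal H$ containing one hypothesis for each induced labeling. We write $\pi(h)$ for the element of $G$ that labels the sample as $h$ does. For a confidence level $\delta\in(0,1)$ we set
$$\Lambda=d\log(2n)+\log(1/\delta).$$

We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1) in the following form.

**Lemma 1.** *Let $\mathcal A$ be a class of sets with growth function $\Pi_{\mathcal A}$, and let $\nu(A)$ be the number of points of an i.i.d. sample of size $s$ that lie in $A$. Put $L=\log(8\Pi_{\mathcal A}(2s)/\delta)$. With probability at least $1-\delta$, every $A\in\mathcal A$ satisfies*
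$$sP(A)\le2\nu(A)+4L,\qquad \nu(A)\le2sP(A)+4L.$$

Our union bounds involve at most $\mathrm{poly}(n)\,\Pi(n)$ events. Hence $L=O(j\Lambda)$ whenever $\mathcal A$ consists of a fixed Boolean combination of $j$ hypotheses.

**The protocol.** The learner may randomize and knows $n$ and $\delta$. We denote by $\mathcal F_{t-1}$ the history before round $t$, together with the function $\ell_t$. The upper bounds hold against adaptive adversaries. The lower bounds use only classification losses $\ell_t(x,y)=\mathbb I\{y\ne y_t(x)\}$, with all labelings $y_t$ drawn in advance.

We write $V_n(\mathcal H)$ for the minimax value of $\mathbb E S_n$ over committed learners, the worst case being taken over $P$ and the adversary.

If the rounds are partitioned into groups, $S_n$ is at most the sum of the swap regrets of the groups. This settles the case of i.i.d. input–label pairs. A committed learner can use epochs of doubling length and play, throughout each epoch, an empirical risk minimizer of the past. Within an epoch, swap regret equals ordinary regret, so standard VC bounds give $\mathbb E S_n=O(\sqrt{nd})$.

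## 3. Hybrid Algorithms for Swap Regret

### 3.1. Finite hypothesis space

We first recall exponential weighting over swap functions, in a form that keeps track of second moments.

**Lemma 2.** *Let $\Phi$ be finite, let $z_t:\Phi\to[-1,1]$ be adapted random functions, and let $Q_t(\phi)\propto\exp(\eta\sum_{s<t}z_s(\phi))$ with $0<\eta\le1$. Suppose that*
$$\mathbb E\Big[\sum_\phi Q_t(\phi)z_t(\phi)\,\Big|\,\mathcal F_{t-1}\Big]=0,\qquad \mathbb E\Big[\sum_\phi Q_t(\phi)z_t(\phi)^2\,\Big|\,\mathcal F_{t-1}\Big]\le v.$$
*Then, with probability at least $1-\delta$,*
$$\max_\phi\sum_{t\le n}z_t(\phi)\le\frac{\log(|\Phi|/\delta)}{\eta}+\eta nv.$$

*Proof.* Let $W_t=\sum_\phi\exp(\eta\sum_{s\le t}z_s(\phi))$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we have $\mathbb E W_n\le|\Phi|(1+\eta^2v)^n$. Markov's inequality concludes. □

For a set $G$ of $N$ hypotheses, take $\Phi=G^G$ and $z_t(\phi)=\ell_t(h_t)-\ell_t(\phi(h_t))$. Draw $h_t$ from a stationary distribution of the Markov chain $h\mapsto\phi(h)$, $\phi\sim Q_t$. This learner is committed, and stationarity gives the zero-mean condition. With $v=1$ and a tuned $\eta$, its swap regret within $G$ is, with probability at least $1-\delta$, at most

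$$2\sqrt{n\big(N\log N+\log(1/\delta)\big)}.\tag{2}$$

### 3.2. Infinite hypothesis space: the committed learner

The learner plays arbitrarily for $m$ rounds and builds a grid $G$ on their inputs. It then runs the forecaster of Section 3.1 on $G$.

**Theorem 1.** *Suppose that $\Pi(m)=O(m^\rho)$, which always holds for $\rho=d$. With $m=\lceil n^{1/(\rho+2)}\rceil$, this learner satisfies*
$$S_n=O\big(\Lambda\, n^{(\rho+1)/(\rho+2)}\big)$$
*with probability at least $1-\delta$. The constant depends only on the bound on $\Pi$.*

*Proof.* Let $N=|G|$ and $\varepsilon=\sup_hP(h\ne\pi(h))$. Lemma 1 gives $\varepsilon=O(\Lambda/m)$.

For $g\in G$, consider the $n_g$ rounds $t>m$ with $h_t=g$. Since $h_t$ is chosen before $x_t$, their inputs form an initial segment of an i.i.d. sequence, conditionally on the first $m$ rounds. Apply Lemma 1 to every $g$ and every segment length up to $n$. It follows that every $h$ disagrees with $\pi(h)$ on at most $2n_g\varepsilon+O(\Lambda)$ of these rounds. Therefore

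$$
\begin{aligned}
S_n&\overset{(a)}\le m+\max_{\phi\in G^G}\sum_{t>m}\big(\ell_t(h_t)-\ell_t(\phi(h_t))\big)+\sum_{g\in G}\big(2n_g\varepsilon+O(\Lambda)\big)\\
&\overset{(b)}\le m+O\big(\sqrt{nN\Lambda}+n\Lambda/m+N\Lambda\big).
\end{aligned}
$$

(a) We replace each swap function $\phi$ by $\pi\circ\phi$.

(b) We use (2) and $\log N\le\Lambda$.

Substituting $N=O(m^\rho)$ gives the statement. □

### 3.3. Infinite hypothesis space: the informed learner

An informed learner can produce a desired prediction with any hypothesis that takes the right value at $x_t$. We use this freedom to play from a short list, chosen greedily.

The list has about $\sqrt n$ entries, so a bound of the form (2) would still give $n^{3/4}$. The improvement comes from a property of the greedy choice. On the inputs not covered by the first $j$ entries, every hypothesis differs from a default hypothesis with probability only about $1/j$. Later entries can therefore use larger learning rates.

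Fix a default $g_0\in\mathcal H$ and let $Z(h)=\{x:h(x)\ne g_0(x)\}$. The first round is played arbitrarily. For $s=1,2,4,\dots$, rounds $s+1,\dots,\min(2s,n)$ form an epoch.

> **Algorithm 1: One epoch of the informed forecaster**
>
> 1. Build a grid $G$ on $x_1,\dots,x_s$. Let $J$ be the least of $1,2,4,\dots$ with $J^2\ge s/\Lambda$.
> 2. Set $U_1=\mathcal X$. For $j=1,\dots,J$, choose $g_j\in\mathcal H$ to maximize the number $n_j$ of past inputs in $C_j=Z(g_j)\cap U_j$, and set $U_{j+1}=U_j\setminus C_j$.
> 3. For each power of two $b<J$, *band* $b$ consists of the cells $C_b,\dots,C_{2b-1}$. It keeps exponential weights $Q_t$ on the maps $\psi:\{0,b,\dots,2b-1\}\to G$, with rate $\eta_b=\sqrt{b\Lambda/(n_b+b\Lambda)}$.
> 4. If $x_t\in U_J$, play $g_0$. Otherwise $x_t\in C_j$ for a unique $j<J$. Using the weights of its band, compute
> $$\alpha=Q_t\{\psi:\psi(0)(x_t)\ne g_0(x_t)\},\qquad\beta=Q_t\{\psi:\psi(j)(x_t)\ne g_j(x_t)\}.$$
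> Set $i_t=j$ with probability $p=\alpha/(\alpha+\beta)$, where $0/0=0$, and $i_t=0$ otherwise. Play $g_{i_t}$, and update this band with $z_t(\psi)=\ell_t(g_{i_t})-\ell_t(\psi(i_t))$.
>
> A band that does not contain $x_t$ takes $z_t=0$.

**Theorem 2.** *There is a universal constant $C$ such that Algorithm 1 satisfies*
$$S_n\le C\sqrt{n\Lambda\log(2n)}$$
*with probability at least $1-\delta$.*

*Proof.* It suffices to prove the bound $O(\sqrt{s\Lambda\log(2n)})$ in each epoch. This is trivial if $s\le\Lambda$. Otherwise both $J\Lambda$ and $s/J$ are $O(\sqrt{s\Lambda})$.

The greedy choice gives $n_1\ge n_2\ge\cdots$ and $\sum_jn_j\le s$. Hence

$$n_J\le s/J,\qquad\sum_{b=1,2,4,\dots,J/2}b\,n_b\le2s.\tag{3}$$

Each set $Z(h)\cap U_j$ contains at most $n_j$ past inputs and is a fixed Boolean combination of $j$ hypotheses and $g_0$. By Lemma 1,

$$s\sup_hP(Z(h)\cap U_j)=O(n_j+j\Lambda)\qquad(j\le J).\tag{4}$$

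Applying Lemma 1 first to the past inputs and then to the new ones, we also find that every $h$ disagrees with $\pi(h)$ on $O(\Lambda)$ rounds of the epoch.

On the rounds with $x_t\in U_J$, the swap regret is at most $\sup_h\#\{t:x_t\in Z(h)\cap U_J\}$. By Lemma 1, (3) and (4), this is $O(s/J+J\Lambda)$.

Now consider band $b$. Condition on $\mathcal F_{t-1}$ and on an input $x_t\in C_j$ in this band, and let $r=\ell_t(g_0)-\ell_t(g_j)$. Since $g_0(x_t)\ne g_j(x_t)$ and labels are binary, the mean of $z_t(\psi)$ over $i_t$ and $\psi\sim Q_t$ is
$$(1-p)\alpha r-p\beta r=0.$$
Its second moment is at most $(1-p)\alpha+p\beta\le2\alpha$.

The weights $Q_t$ do not depend on $x_t$, and the band lies in $U_b$. Averaging over $x_t$, we may thus apply Lemma 2 with $v=2\sup_hP(Z(h)\cap U_b)$. There are $|G|^{b+1}$ maps, so (4) gives
$$\max_\psi\sum_tz_t(\psi)=O\Big(\frac{b\Lambda}{\eta_b}+\eta_b(n_b+b\Lambda)\Big)=O\big(\sqrt{b\,n_b\Lambda}+b\Lambda\big).$$

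Replacing an arbitrary swap function $\phi$ by $\psi(i)=\pi(\phi(g_i))$ costs a further $O((b+1)\Lambda)$. Summing over the bands, Cauchy–Schwarz and (3) give $O(\sqrt{s\Lambda\log_2J}+J\Lambda)$, as required. □

For $n\ge d$, random labels on a shattered set force ordinary regret $\Omega(\sqrt{nd})$. Theorem 2 is therefore optimal up to a logarithmic factor for every $\mathcal H$.

## 4. Lower Bounds for Committed Learners

### 4.1. Frames

For an ordered pair of inputs $e=(u_e,v_e)$, let $e(h)=h(u_e)-h(v_e)$.

**Definition 1.** *A $(k,K)$-frame of width $q\ge K$ consists of $k$ rows of $q$ pairs each, and at most $2k$ labeled inputs called anchors, such that:*

*(F1) If $h\in\mathcal H$ agrees with all the anchors, then $e(h)=1$ for at most $K$ pairs in each row.*

*(F2) For any choice of $K$ pairs in each row, some $h\in\mathcal H$ agrees with all the anchors, has $e(h)=1$ on the chosen pairs, and has $e(h)=0$ on all other pairs.*

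For example, take $k$ separate lines, each carrying its own threshold. Disjoint pairs of consecutive points form a $(k,1)$-frame without anchors.

**Theorem 3.** *Suppose that $\mathcal H$ has $(k,K)$-frames of every width, with $k,K\ge1$. There is $c>0$ such that, for all large $n$, some distribution $P$ and some random sequence of labelings force every committed learner to satisfy*
$$\mathbb E S_n\ge c\,\frac{n^{(k+1)/(k+2)}}{(\log n)^{3(2^k-1)}}.$$
*This holds even if the learner knows $P$ and the law of the labelings.*

The adversary divides time into about $n^{k/(k+2)}$ blocks. We show that a hypothesis whose use is spread over many blocks can be improved by a swap. We then show that a hypothesis used mostly in one block loses to the noise of that block.

### 4.2. The adversary

**Parameters.** Set
$$D=\Big\lfloor\frac{\log_2n}{k+2}\Big\rfloor,\quad q=K(2^{D+1}-1),\quad m=4^{D-7},\quad p=\frac1{kD},\quad\lambda=\frac1{16kq}.$$
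Starting from $\theta_k=1/6$, define for $i=k,\dots,1$

$$\gamma_i=\frac{\theta_i}{KD},\qquad\theta_{i-1}=\frac{p\gamma_i^2}{90}.\tag{5}$$

Thus $\theta_{i-1}=\theta_i^2/(90kK^2D^3)$, and $\theta_0$ is of order $D^{-3(2^k-1)}$.

**Scores.** Take a frame of width $q$. In each row, attach $K$ pairs to every binary word of length at most $D$, using each pair once. A pair $e$ of row $i$ attached to the word $w$ has weight $\omega_e=1+|w|\gamma_i\in[1,2]$.

Consider the binary tree of depth $kD$, and write its leaves as $c=(c^1,\dots,c^k)$ with $c^i\in\{0,1\}^D$. A pair of row $i$ is *active* at $c$ if its word is a prefix of $c^i$. The active pairs have total weight at most $W=2kK(D+1)$. Define
$$R_c(h)=\sum_{e\text{ active at }c}\omega_e\,e(h)-W\cdot\#\{\text{anchors that }h\text{ mislabels}\}.$$

Fix hypotheses $g_+,g_-$ given by two different choices in (F2), and an input $x^*$ at which they differ. Note that $0\le R_c(g_\pm)\le2kK$.

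**Distributions.** Let $\mu_c$ be the following mixture of distributions of $(x,y)$.

- Each of the $2kq$ pair endpoints has probability $2\lambda$. If $e$ is active, the mean of $2y-1$ is $\omega_e/2$ at $u_e$ and $-\omega_e/2$ at $v_e$. Otherwise the label is a fair coin.
- Each anchor has probability $\lambda W$ and carries its own label.
- The remaining probability goes to $x^*$, with a fair coin as label.

Different components may share an input. We take $n$ large enough that $D\ge7$ and the last component has probability at least $1/2$. The input marginal $P$ does not depend on $c$. Since $\mathbb I\{h(x)\ne y\}=y-h(x)(2y-1)$, we have for all $h,g$

$$\mu_c(h(x)\ne y)-\mu_c(g(x)\ne y)=\lambda\big(R_c(g)-R_c(h)\big).\tag{6}$$

**Schedule.** At each internal node of the tree, independently with probability $p$, cut off the right subtree. Visit the surviving leaves from left to right, spending $m$ rounds at each. Let $c_t$ be the leaf of round $t$ and $\tau$ the total number of these rounds. Then

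$$\tau\le m2^{kD}\le n,\qquad\mathbb E\tau=m(2-p)^{kD}\ge m2^{kD}/2.\tag{7}$$

For $t\le\tau$, the labels $y_t(x)$ are drawn independently from $\mu_{c_t}(\cdot\mid x)$. For $t>\tau$, they are fair coins. The cuts are not revealed to the learner.

### 4.3. Analysis

We identify hypotheses that agree on the finite support of $P$. This only restricts the swap functions. For each of the finitely many resulting hypotheses $h$, let
$$S(h)=\max_g\sum_{t\le\tau:\,h_t=h}\big(\ell_t(h)-\ell_t(g)\big).$$
The maximizers are determined at time $\tau$ and have zero expected gain afterwards. Hence

$$\mathbb E S_n\ge\sum_h\mathbb E S(h).\tag{8}$$

Fix $h$, and call a round $t\le\tau$ with $h_t=h$ a *play*. Let $T$ be the expected number of plays, and let $\sigma=\mathbb E S(h)/\lambda\ge0$.

**Lemma 3.** *If $\sigma<\theta_0T$, there is a fixed leaf at which the expected number of plays is at least $T/2$.*

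*Proof.* Choose a set $A_i$ of $K$ pairs in each row $i$. If $h$ agrees with the anchors, let $A_i$ contain all pairs of the row with $e(h)=1$, which is possible by (F1). Otherwise choose $A_i$ arbitrarily.

Let $r_t(A)$ be the total weight of the pairs of $A$ that are active at $c_t$. In both cases $R_{c_t}(h)\le\sum_ir_t(A_i)$, because a hypothesis that mislabels an anchor has nonpositive score.

Let $A$ be any set of $K$ pairs in row $i$, possibly depending on the cuts. Swap $h$ for the hypothesis that (F2) associates with $A$ and the sets $A_j$, $j\ne i$. The learner is committed, so given the cuts, the past examples and $h_t$, the current example has law $\mu_{c_t}$. By (6),

$$\sigma\ge\mathbb E\sum_{\text{plays }t}\big(r_t(A)-r_t(A_i)\big).\tag{9}$$

We prove by induction on $i=0,\dots,k$ that there is a fixed node $B_i$ of depth $iD$ such that the expected number $E_i$ of plays not below $B_i$ is at most $3\theta_iT$. The case $i=k$ is the lemma. For $i=0$, take the root.

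For the inductive step, write $B=B_{i-1}$, $E=E_{i-1}$ and $\gamma=\gamma_i$. By (5),

$$\max(\sigma,E)\le3\theta_{i-1}T=p\gamma^2T/30.\tag{10}$$

*Step (i): the pairs of $A_i$ are usually active.* Let $a$ be the expected number of plays at which some pair of $A_i$ is inactive. We always have $r_t(A_i)\le K+\theta_i$, and an inactive pair lowers this bound by at least $1$. The $K$ pairs attached to the empty word are always active and have total weight $K$. Using them in (9) gives

$$a\le\sigma+\theta_iT.\tag{11}$$

*Step (ii): their words have length $D$.* Suppose that some $e\in A_i$ is attached to a word $w$ with $|w|<D$. For $j\in\{0,1\}$, choose a pair $e_j\notin A_i$ attached to $wj$. Such a pair exists because $A_i$ has only $K-1$ other members. Let $f_j$ be the expected number of plays below the node $Bwj$. A play below $B$ at which $e$ is active lies below $Bw$, so

$$T\le f_0+f_1+a+E.\tag{12}$$

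First, replace $e$ by $e_0$ if the right subtree of $Bw$ is cut, and keep $A_i$ otherwise. When the cut occurs, this gains $\gamma$ below $Bw0$, changes nothing at the other surviving leaves below $B$, and loses at most $2$ elsewhere. The cut affects no round up to the last one below $Bw0$, so it is independent of the number of plays below $Bw0$. Thus (9) gives
$$\sigma\ge p\gamma f_0-2E.$$

Second, replace $e$ by $e_1$ unconditionally. This gains $\gamma$ below $Bw1$, and loses at most $2$ below $Bw0$ or outside the subtree of $B$. It changes nothing elsewhere, so
$$\sigma\ge\gamma f_1-2f_0-2E.$$

By (10), the first inequality gives $f_0\le\gamma T/10$, and the second then gives $f_1\le3T/10$. By (10) and (11), $a+E\le T/6+T/15$. These bounds contradict (12).

*Step (iii): their words coincide.* Since $a<T$, all pairs of $A_i$ are active together at some leaf. By Step (ii), they are attached to a single word $w$ of length $D$. Set $B_i=Bw$. A play not below $B_i$ either is not below $B$ or has these pairs inactive. Hence
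$$E_i\le E+a\le(4\theta_{i-1}+\theta_i)T\le3\theta_iT.\qquad\square$$

**Lemma 4.** *If the expected number of plays at some fixed leaf is at least $T/2$, then $\sigma\ge T$.*

*Proof.* Let $\Gamma_\pm=\sum_{\text{plays }t}(\ell_t(h)-\ell_t(g_\pm))$. Then
$$S(h)\ge\tfrac12(\Gamma_++\Gamma_-)+\tfrac12|\Gamma_+-\Gamma_-|.$$
Every hypothesis has score at most $2kK$, so (6) gives $\mathbb E\Gamma_\pm\ge-2kK\lambda T$.

Use the filtration generated by the examples, with the cuts and the learner's randomness included at time zero. Write $\Gamma_+-\Gamma_-$ as the final value $Y$ of a martingale plus a drift. By (6), the drift is at most $2kK\lambda$ per play in absolute value. Therefore

$$\mathbb E S(h)\ge\tfrac12\mathbb E|Y|-3kK\lambda T.\tag{13}$$

The martingale increments are bounded by $2$. At a play their conditional variance is at least $1/2$, because the component at $x^*$ makes $\ell_t(g_-)-\ell_t(g_+)$ a fair sign.

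Let $Y'$ be the sum of the increments at the given leaf, and $[Y']$ the sum of their squares. Then $\mathbb E Y'^2=\mathbb E[Y']\ge T/4$ and $[Y']\le4m$. Burkholder's inequality $\|Y'\|_4\le3\|[Y']^{1/2}\|_4$ (Burkholder, 1988) gives
$$\mathbb E Y'^4\le324\,m\,\mathbb E Y'^2.$$
Hölder's inequality gives $(\mathbb E Y'^2)^3\le(\mathbb E|Y'|)^2\,\mathbb E Y'^4$. Combining the two,
$$\mathbb E|Y'|\ge\frac{\mathbb E Y'^2}{18\sqrt m}\ge\frac T{72\sqrt m}.$$

The variable $Y'$ is the difference of the martingale at two times determined by the cuts. Jensen's inequality thus yields $\mathbb E|Y'|\le2\mathbb E|Y|$.

Finally, $\sqrt m=2^{D-7}$ and $kK\lambda\le2^{-D}/16$, so $1/(288\sqrt m)\ge4kK\lambda$. By (13), $\mathbb E S(h)\ge kK\lambda T\ge\lambda T$. □

*Proof of Theorem 3.* If $\sigma<\theta_0T$, Lemmas 3 and 4 give $\sigma\ge T$, a contradiction. Hence $\sigma\ge\theta_0T$ for every $h$. By (7) and (8),
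$$\mathbb E S_n\ge\lambda\theta_0\,\mathbb E\tau=\Omega\big(\theta_0\,2^{(k+1)D}\big).$$
The statement follows from $2^D\ge n^{1/(k+2)}/2$. □

### 4.4. Minimax rates

We say that $\mathcal H$ *contains $k$ independent thresholds* if, for every $Q$, there are $k$ sequences of $Q$ inputs with the following property. For all $a_1,\dots,a_k\in\{1,\dots,Q-1\}$, some hypothesis labels the first $a_i$ inputs of sequence $i$ by $1$ and the others by $0$, simultaneously for all $i$.

**Theorem 4.**

*(i) If $\mathcal H$ is infinite, then $V_n(\mathcal H)=\Omega(n^{2/3}/\log^3n)$.*

*(ii) If $\mathcal H$ contains $k$ independent thresholds and $\Pi(m)=O(m^k)$, then*
$$V_n(\mathcal H)=\widetilde\Theta\big(n^{(k+1)/(k+2)}\big).$$

*(iii) For each fixed $d$, the supremum of $V_n(\mathcal H)$ over spaces of VC-dimension $d$ is $\widetilde\Theta(n^{(d+1)/(d+2)})$.*

*Proof.* Lemma 5 in Appendix A provides the frames needed for (i) and (ii). We apply Theorem 3, and Theorem 1 with $\delta=1/n$.

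For (iii), the upper bound is Theorem 1 with $\rho=d$. For the lower bound, the orthants $\{x\in\mathbb R^d:x\le\vartheta\}$ have VC-dimension $d$ and contain $d$ independent thresholds, one on each positive half-axis. □

Since finite spaces have rate $\sqrt n$, part (i) shows that no exponent strictly between $1/2$ and $2/3$ occurs. Part (iii) rules out every bound of the form $F(d)\,n^{c}$ with a fixed $c<1$.

**Polynomial families.** Part (ii) applies to every family $h_\vartheta(x)=\mathbb I\{f(x,\vartheta)\ge0\}$, with $f$ a polynomial and $\vartheta\in\mathbb R^k$, which is *nondegenerate* in the following sense. For some $\vartheta_0$, the function $f(\cdot,\vartheta_0)$ has $k$ zeros at which the gradients $\nabla_xf$ are nonzero and the gradients $\nabla_\vartheta f$ are linearly independent.

Indeed, $\Pi(m)=O(m^k)$ by Warren (1968). Take a short segment through each zero in the direction $-\nabla_xf$. For $\vartheta$ near $\vartheta_0$, the hypothesis $h_\vartheta$ is a threshold on each segment. By the implicit and inverse function theorems, the $k$ threshold positions fill an open set, so they are independent.

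Linear classifiers in $\mathbb R^k$ have $\Pi(m)=O(m^k)$ (Cover, 1965). They include the nondegenerate family $x_k\ge\vartheta_1x_1+\dots+\vartheta_{k-1}x_{k-1}+\vartheta_k$, so their exponent is $(k+1)/(k+2)$. Their VC-dimension is $k+1$, and comparison with orthants shows that the VC-dimension alone does not determine the exponent.

## 5. Application in Games

Consider the game with stochastic side information of Lazaric & Munos (2012), with binary actions, full information and no zero-sum assumption. The players simultaneously choose strategies $h_A,h_B\in\mathcal H$. Player $A$ pays $\ell_A(h_A(x),h_B(x),x)\in[0,1]$ with $x\sim P$, and similarly for $B$.

A distribution on pairs of strategies is an *$\epsilon$-correlated equilibrium* if neither player can lower its expected loss by more than $\epsilon$ by applying a map $\phi:\mathcal H\to\mathcal H$ to its own strategy.

**Corollary 1.** *Suppose both players run the learner of Theorem 1. With probability at least $1-\delta$, the empirical distribution of their strategy pairs is an $O(\Lambda n^{-1/(\rho+2)})$-correlated equilibrium.*

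*Proof.* For either player, the opponent's current strategy defines a valid loss function $\ell_t$. For each $\phi\in G^G$ and $t>m$, the gain $\ell_t(h_t)-\ell_t(\phi(h_t))$ minus its expectation over $x_t$ is a bounded martingale difference. Azuma's inequality, a union bound and (2) bound the sum of these expectations by $O(\sqrt{nN\Lambda})$.

Passing from an arbitrary $\phi$ to $\pi\circ\phi$ costs $O(\Lambda/m)$ per round, and the first $m$ rounds cost at most $m$. Dividing by $n$ gives the result. □

No compactness or continuity is needed. Theorem 4 concerns guarantees against arbitrary opponents, and does not exclude faster convergence between players who coordinate.

## 6. Related Works

Table 1 summarizes the rates. Neither commitment nor adversarial labels alone makes swap regret harder than ordinary regret, but their combination does.

| Labels | Learner | Ordinary regret | Swap regret |
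|---|---|---|---|
| Stochastic | Committed | $\sqrt{nd}$ | $\sqrt{nd}$ (Section 2) |
| Adversarial | Informed | $\sqrt{nd}$ | $\sqrt{nd}$ (Theorem 2) |
| Adversarial | Committed | $\sqrt{nd}$ | $n^{(d+1)/(d+2)}$ (Theorem 4) |

*Table 1: Worst-case rates with i.i.d. inputs and fixed VC-dimension $d$, up to logarithmic factors.*

Ordinary regret in the hybrid setting has been studied by minimax methods (Rakhlin et al., 2011) and with oracle-efficient algorithms (Buzaglo & Hazan, 2026). We are not aware of an earlier analysis of (1) in this setting.

Theorem 1 combines known ingredients. The grid comes from Lazaric & Munos (2012), and the fixed-point forecaster from Blum & Mansour (2007) and Stoltz & Lugosi (2007). The balance between grid size and approximation error is the one in Fishelson et al. (2025). Our main contribution is to prove that this balance cannot be improved.

The lower bound borrows from Dagan et al. (2024) the traversal of a tree whose weights increase with depth. Random truncation of such a traversal is also an idea of that work and of Peng & Rubinstein (2024). Charging rarely used actions for random fluctuations goes back to Blum & Mansour (2007).

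The new element is the nesting of $k$ traversals, which forces about $q^k$ hypotheses to be used with only $O(kq)$ inputs. The same inputs then become active many times, so a learner could try to erase its regret by replaying a hypothesis later. The separated scales in (5) make such replays too costly.

In swap agnostic learning (Gopalan et al., 2023) and swap multicalibration (see Okoroafor, 2026), the comparator depends on the learner's prediction rather than on its hypothesis. If $\mathcal H$ contains both constant functions, an informed learner can play only these two, and (1) becomes a criterion of that type. The greedy list and the bands of Algorithm 1 remove this assumption on $\mathcal H$.

## 7. Conclusions

With i.i.d. inputs, adversarial labels cost at most a logarithmic factor in swap regret if the learner sees the input before choosing its hypothesis. If it must commit first, they change the exponent, which tends to $1$ as the dimension grows. The following questions remain open.

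- **General spaces.** Is the committed exponent always $(\rho+1)/(\rho+2)$, where $\rho$ is the growth exponent of $\Pi$? Theorem 4 proves this when $\Pi$ grows linearly and under the conditions of part (ii).
- **Logarithmic factors.** The power of $\log n$ in Theorem 3 is exponential in $k$, and we do not know its optimal value.
- **Efficient algorithm.** Algorithm 1 uses a grid of size up to $n^d$. Can its rate be attained with an empirical risk minimization oracle alone?

## Appendix A. Existence of Frames

We use Ramsey's theorem and its product form (Graham et al., 1990). The latter says that, given $s_1,\dots,s_k$ and $Q$, any two-coloring of the choices of $s_i$ elements from each of $k$ sufficiently long sequences is constant on some $k$ subsequences of length $Q$.

We also need the following standard fact. Every sufficiently long (or infinite) sequence of distinct inputs has a long (or infinite) subsequence along which each $h\in\mathcal H$ changes label at most $2d$ times. To see this, color each subsequence of length $d+1$ by a pattern that $\mathcal H$ does not realize on it, and pass to a monochromatic subsequence. A hypothesis with $2d+1$ changes would contain an alternating string of length $2d+2$, hence every pattern of length $d+1$.

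**Lemma 5.**

*(i) If $\mathcal H$ is infinite, then for some $K\le2d$ it has $(1,K)$-frames of every width.*

*(ii) If $\mathcal H$ contains $k$ independent thresholds and $\Pi(m)=O(m^k)$, it has $(k,1)$-frames of every width.*

*Proof.* Say that $h$ *attains* a set of pairs if $e(h)=1$ on all of them.

(i) There are infinitely many inputs of which any two are separated by some hypothesis, since otherwise $\mathcal H$ would be finite. Pass to an infinite subsequence with at most $2d$ label changes. Split it into consecutive pairs, each oriented so that some hypothesis attains it. Every hypothesis is nonzero on at most $2d$ pairs.

By Ramsey's theorem, we may keep infinitely many pairs so that whether a finite set is attained depends only on its size. Let $K\in\{1,\dots,2d\}$ be the largest attained size. Then (F1) holds without anchors.

For each set $A$ of $K$ pairs, fix $h_A$ attaining it. Select $q$ of the first $Q$ pairs uniformly at random. Call $(A,e)$ a conflict if $A$ and $e\notin A$ are both selected and $e(h_A)\ne0$. The expected number of conflicts is at most
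$$\binom qK\frac{2dq}{Q-K},$$
which is less than $1$ for large $Q$. A selection without conflicts satisfies (F2).

(ii) The defining property of independent thresholds passes to subsequences. We may thus assume that every hypothesis changes label at most $2d$ times along each of the $k$ sequences.

For each $i$, consider the choices of four inputs in sequence $i$ and two in every other sequence. Color a choice according to whether some hypothesis labels it $1010$ in sequence $i$ and $10$ in all the others. Pass to subsequences of length $2Q$ on which all $k$ colorings are constant, and split each into a row of $Q$ consecutive pairs.

Suppose that the pattern is realizable for some $i$. Then all $\binom Q2Q^{k-1}$ choices of two pairs in row $i$ and one pair in every other row are attained. A single hypothesis attains at most $(2d)^{k+1}$ of them, so
$$\Pi(2kQ)\ge\binom Q2Q^{k-1}(2d)^{-(k+1)}.$$
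For large $Q$ this contradicts $\Pi(m)=O(m^k)$. Hence none of the $k$ patterns is realizable.

Take as anchors the first input of each row, labeled $1$, and the last, labeled $0$. A hypothesis that agrees with the anchors shows $10$ in every row, so it shows $1010$ in none. This proves (F1) with $K=1$. Thresholds placed inside the chosen pairs give (F2). Smaller widths are obtained by deleting pairs. □

## References

Blum, A., & Mansour, Y. (2007). From external to internal regret. *Journal of Machine Learning Research*, 8, 1307–1324.

Boucheron, S., Bousquet, O., & Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 323–375.

Burkholder, D. L. (1988). Sharp inequalities for martingales and stochastic integrals. *Astérisque*, 157–158, 75–94.

Buzaglo, G., & Hazan, E. (2026). Oracle-efficient online classification with stochastic inputs and adversarial outputs. arXiv:2609.33760.

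Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, 14, 326–334.

Dagan, Y., Daskalakis, C., Fishelson, M., & Golowich, N. (2024). From external to swap regret 2.0: an efficient reduction for large action spaces. In *STOC*.

Daskalakis, C., Farina, G., Golowich, N., Sandholm, T., & Zhang, B. H. (2024). A lower bound on swap regret in extensive-form games. arXiv:2406.13116.

Fishelson, M., Kleinberg, R., Okoroafor, P., Paes Leme, R., Schneider, J., & Teng, Y. (2025). Full swap regret and discretized calibration. In *ALT*.

Gopalan, P., Kim, M. P., & Reingold, O. (2023). Swap agnostic learning, or characterizing omniprediction via multicalibration. In *NeurIPS*.

Graham, R. L., Rothschild, B. L., & Spencer, J. H. (1990). *Ramsey Theory* (2nd ed.). Wiley.

Hu, L., Schneider, J., & Wu, Y. (2026). Near-optimal swap regret minimization for convex losses. arXiv:2602.08862.

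Ito, S. (2020). A tight lower bound and efficient reduction for swap regret. In *NeurIPS*.

Lazaric, A., & Munos, R. (2012). Learning with stochastic inputs and adversarial outputs. *Journal of Computer and System Sciences*, 78, 1516–1537.

Okoroafor, P. (2026). The sample complexity of multicalibration with an ERM oracle. arXiv:2610.14363.

Peng, B., & Rubinstein, A. (2024). Fast swap regret minimization and applications to approximate correlated equilibria. In *STOC*.

Rakhlin, A., Sridharan, K., & Tewari, A. (2011). Online learning: stochastic and constrained adversaries. arXiv:1104.5070.

Sauer, N. (1972). On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13, 145–147.

Stoltz, G., & Lugosi, G. (2007). Learning correlated equilibria in games with compact sets of strategies. *Games and Economic Behavior*, 59, 187–208.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133, 167–178.
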